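\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fedavg}{\texttt{FedAvg}}
\DeclareMathOperator{\avg}{avg}

\title{Optimal Convergence of Federated Average Beyond Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Average (\fedavg) trains a shared model by letting $N$ clients take $K$ stochastic gradient steps between communications. Li, Song, Tao and Zhang studied it for semi-smooth, $(\alpha,\beta)$-semi-Lipschitz losses with no critical point. Their argument needs the non-smooth terms to be small, and it leaves an error that no choice of step size removes. We determine the round complexity of this problem. Suppose only that the client losses are nonnegative and semi-Lipschitz, and that their average satisfies $\|\nabla L\|^2\ge\tau_1^2L$. Then, with gradient variance $\sigma^2$, \fedavg{} reduces the expected loss from $\Delta$ to $\epsilon$ in
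\[
O\Big(\kappa\log\frac{\Delta}{\epsilon}+\frac{\kappa\sigma^2}{\tau_1^2NK\epsilon}\Big)\ \text{rounds},\qquad \kappa=\frac{\beta}{\tau_1^2}+\frac{\alpha^2}{\tau_1^3}.
\]
We prove a lower bound for zero-respecting distributed algorithms that matches this up to an absolute constant. The convergence analysis extends to discontinuous gradients, and we find the sharp threshold for the jumps that \fedavg{} tolerates.
\end{abstract}

\section{Introduction}

In federated learning (FL), clients train one model together while their data stay where they were collected. Communication is the scarce resource. The standard algorithm, \fedavg{} \cite{mmr17}, saves on it by taking several local steps before each averaging. Most analyses use a Lipschitz gradient twice: to show that a step decreases the loss, and to show that the clients' gradients remain useful as their models drift apart. Many losses of interest do not have a Lipschitz gradient.

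Li, Song, Tao and Zhang \cite{lstz22} proposed a framework for such losses, modeled on the theory of overparameterized networks \cite{als19}. They add a lower-order term, scaled by the square root of the loss, to both the smoothness and the Lipschitz inequality. Their analysis treats these terms as small perturbations. It does not cover large ones, and it shows no benefit from averaging over clients. Moreover, its one-round recursion only yields convergence to an error of order $\sigma^2/\tau_1^2$ (Remark~\ref{rem:compare}). This leads to the question we answer:

\begin{quote}
\begin{center}
{\it How many rounds does federated learning need beyond smoothness,\\ and does \fedavg{} achieve that number?}
\end{center}
\end{quote}

There are two obstacles. For the upper bound, a lower-order error term prevents the noise from canceling in a single round. For the lower bound, the known hard instances are built for smooth functions, and using them as a black box gives only $\kappa^{2/3}$ when the non-smooth term dominates.

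\paragraph{Our Contributions}
\begin{itemize}
\item We prove the round bound in the abstract for all $\alpha$ and $\beta$ (Theorem~\ref{thm:main}). It has no error floor and has linear speedup in $NK$. We do not assume semi-smoothness, an upper bound on the gradient, or similarity between clients.
\item We prove a matching lower bound, with no logarithmic gap (Theorem~\ref{thm:lower}). It holds even if every client satisfies all the hypotheses of \cite{lstz22}. The hard instance is a new zero-chain built from a binary search tree.
\item We allow the gradients to jump by $\delta\sqrt{L-L^*}$. \fedavg{} converges whenever $\delta<\tau_1$ (Theorem~\ref{thm:general}), and this threshold is sharp (Proposition~\ref{prop:threshold}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:framework} discusses the assumptions and states our results. Section~\ref{sec:sketch} outlines the proofs, which are given in Sections~\ref{sec:upper}--\ref{sec:supp}. Section~\ref{sec:discussion} concludes.

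\section{Related Work}\label{sec:related}

\paragraph{Convergence of \fedavg} For smooth losses, see \cite{s19,kkm20}; we use the version with two step sizes from \cite{kkm20}. The no-critical-point inequality is a Polyak--\L ojasiewicz (PL) condition \cite{p63}, under which smooth \fedavg{} was analyzed in \cite{hm19}. Recent work treats partial participation under a general variance condition \cite{whjp26}, adaptive federated methods for convex H\"older-smooth losses \cite{wdy26}, and minimax rates for smooth convex interpolation problems \cite{nddg26}.

The closest works beyond smoothness are \cite{lstz22} and Deng, Kamani and Mahdavi \cite{dkm22}. The latter prove convergence for very wide ReLU networks. They show that, near initialization, the gradient is Lipschitz up to a small multiple of $\sqrt L$. Our condition \eqref{eq:B1} is an abstract form of their inequality. We also borrow two tools. Bounding a H\"older modulus by an affine one comes from universal gradient methods \cite{dgn14,n15}. Grouping steps into time windows is classical in stochastic approximation \cite{b99}; see \cite{qmm24} for a recent use.

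\paragraph{Lower bounds} For smooth PL functions with condition number $\kappa$, Yue, Fang and Lin \cite{yfl23} proved that $\Omega(\kappa\log(1/\epsilon))$ gradients are needed. Bai, Liu and Luo \cite{bll24} proved a communication version, and Ou and Wang \cite{ow26} obtained the stochastic term for arbitrary randomized algorithms on one machine. So the form of our lower bound is expected when $\alpha=0$, and its main novelty is the dependence on $\alpha$. We use zero-chains \cite{cdhs20}, the splitting of a chain between two groups of machines \cite{as15,wps20}, the random hiding of the next coordinate \cite{acd23}, and geometrically shrinking blocks \cite{yfl23,ow26}.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean. The letter $C$ denotes a positive absolute constant that may change between occurrences.

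\paragraph{Problem formulation} Client $c\in[N]$ has a locally Lipschitz loss $L_c:\R^d\to\R$. We write $\nabla L_c$ for a fixed Borel vector field that equals the gradient of $L_c$ almost everywhere. Set
\[
L=\frac1N\sum_{c}L_c,\qquad \nabla L=\frac1N\sum_c\nabla L_c,\qquad L^*=\inf L>-\infty,\qquad \phi=\sqrt{L-L^*}.
\]
An oracle call at $W$ uses a fresh sample and returns $g_c(W)$. Conditionally on all earlier calls, $g_c(W)$ has mean $\nabla L_c(W)$ and $\E\|g_c(W)-\nabla L_c(W)\|^2\le\sigma^2$.

\paragraph{Algorithm} With local step size $\eta_l$ and global step size $\eta_g$, round $r$ of \fedavg{} is
\[
W^r_{c,0}=U^r,\qquad W^r_{c,k+1}=W^r_{c,k}-\eta_l\,g_c(W^r_{c,k})\quad(0\le k<K),\qquad
U^{r+1}=U^r+\frac{\eta_g}{N}\sum_c(W^r_{c,K}-U^r).
\]
The effective step size is $\wt\eta=K\eta_l\eta_g$.

\begin{assumption}\label{ass:A}
The losses $L_c$ are nonnegative, $L$ is not identically zero, and there are $\alpha,\beta\ge0$ and $\tau_1>0$ such that the following hold for all $c,W,U$.
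\begin{itemize}
\item Semi-Lipschitz:
\[
\|\nabla L_c(W)-\nabla L_c(U)\|^2\le\beta^2\|W-U\|^2+\alpha^2\|W-U\|\max\{L_c(W),L_c(U)\}^{1/2}.
\]
\item No critical point: $\|\nabla L(U)\|^2\ge\tau_1^2L(U)$.
\end{itemize}
We put $\kappa=\beta/\tau_1^2+\alpha^2/\tau_1^3$.
\end{assumption}

\section{Framework Going Beyond Smoothness}\label{sec:framework}

We go through the three conditions of \cite{lstz22} and then state our results.

\subsection{Smoothness property}

A loss is $(a,b)$-semi-smooth if, for all $W$ and $U$,
\[
L_c(W)\le L_c(U)+\langle\nabla L_c(U),W-U\rangle+b\|W-U\|^2+a\|W-U\|L_c(U)^{1/2}.
\]
This need not be assumed. Integrating \eqref{eq:affine} below along a segment shows that a nonnegative semi-Lipschitz loss is semi-smooth for every $a>0$, with a suitable $b$.

\subsection{No critical point}

In \cite{lstz22} the condition is two-sided: $\tau_1^2L\le\|\nabla L\|^2\le\tau_2^2L$. The upper bound is also automatic, by Lemma~\ref{lem:reduce}.

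The lower bound has to be imposed on the average loss. That is how it appears in the list of assumptions in \cite{lstz22} and how their proof uses it, although their theorem states it for each client. The client-wise version alone is not enough. Take $L_1(W)=W^2$, $L_2(W)=2(W-1)^2$, $K=2$ and $\sigma=0$. For every small $\eta_l>0$, the point $(2-4\eta_l)/(3-5\eta_l)$ is fixed by \fedavg{} and differs from the minimizer $2/3$.

\subsection{Lipschitz property}

A semi-Lipschitz gradient is continuous. Our analysis works under the following weaker assumption, which permits jumps and does not require the clients to share a minimizer.

\begin{assumption}\label{ass:B}
There are $\tau_2\ge\tau_1>0$, $H\ge\tau_1^2$ and $\delta,\nu,\zeta\ge0$ such that, for all $U,W_1,\dots,W_N$,
\begin{align}
\frac1N\sum_c\|\nabla L_c(W_c)-\nabla L_c(U)\|&\le\frac HN\sum_c\|W_c-U\|+\delta\phi(U)+\nu,\label{eq:B1}\\
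\|\nabla L(U)\|&\ge\tau_1\phi(U),\label{eq:B2}\\
\frac1N\sum_c\|\nabla L_c(U)\|&\le\tau_2\phi(U)+\zeta.\label{eq:B3}
\end{align}
\end{assumption}

\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{ass:A} hold and put $M=\max\{\beta^{1/2},\alpha^{2/3}\}$. Then $\|\nabla L_c\|\le3M\sqrt{L_c}$, and for every $a>0$,
\begin{equation}\label{eq:affine}
\|\nabla L_c(W)-\nabla L_c(U)\|\le\Big(2M^2+\frac{\alpha^2}{4a}\Big)\|W-U\|+a\sqrt{L_c(U)}.
\end{equation}
Moreover $L^*=0$, and Assumption~\ref{ass:B} holds with $H=27\kappa\tau_1^2$, $\delta=\tau_1/2$, $\tau_2=3M$ and $\nu=\zeta=0$.
\end{lemma}

The proof is in Section~\ref{sec:supp}.

\subsection{Our results}

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass:A} hold, let $L(U^0)\le\Delta$, and let $0<\epsilon\le\Delta/2$. For all $N,K\ge1$, \fedavg{} with a deterministic, piecewise constant schedule of step sizes achieves $\E[L(U^R)]\le\epsilon$ with
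\begin{equation}\label{eq:rate}
R=O\Big(\kappa\log\frac\Delta\epsilon+\frac{\kappa\sigma^2}{\tau_1^2NK\epsilon}\Big).
\end{equation}
\end{theorem}

For the lower bound we use the following standard class \cite{cdhs20,wps20}. It contains \fedavg{} with any step sizes, minibatch SGD and SCAFFOLD, with or without momentum, when they start at the origin.

\begin{definition}[Zero-respecting algorithm]
In each round, each client makes at most $K$ oracle calls. A client has seen its own earlier answers and all answers from earlier rounds. A possibly randomized algorithm is zero-respecting if each query is supported on coordinates that are nonzero in some answer the client has seen, and the output is supported on coordinates that are nonzero in some answer.
\end{definition}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Fix $N\ge2$, $K\ge1$ and $\alpha,\beta,\tau_1,\sigma,\Delta,\epsilon$ with $\kappa\ge C_0$ and $0<\epsilon\le\Delta/C_0$. Suppose a zero-respecting algorithm reaches expected loss at most $\epsilon$ in $R$ rounds on every instance, in every dimension, that satisfies Assumption~\ref{ass:A} and $L(0)\le\Delta$. Then
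\[
R=\Omega\Big(\kappa\log\frac\Delta\epsilon+\frac{\kappa\sigma^2}{\tau_1^2NK\epsilon}\Big).
\]
This remains true if each $L_c$ must also be $(0,b)$-semi-smooth and satisfy $\tau_1^2L_c\le\|\nabla L_c\|^2\le\tau_2^2L_c$, where $b=C_0\kappa\tau_1^2$ and $\tau_2=C_0\kappa^{1/4}\tau_1$.
\end{theorem}

Theorem~\ref{thm:main} follows from a bound for constant step sizes under the weaker assumption.

\begin{theorem}[Gradients with jumps]\label{thm:general}
Let Assumption~\ref{ass:B} hold with $\theta:=1-\delta/\tau_1>0$. Suppose
\begin{equation}\label{eq:steps}
\wt\eta\le\frac{\theta}{20H},\qquad K\eta_l\le\frac{\theta\tau_1}{20H\tau_2}.
\end{equation}
Put $\cB=H^2\eta_l^2(K\sigma^2+K^2\zeta^2)+\nu^2$. Then for every $R\ge0$,
\[
\E[L(U^R)-L^*]\le e^{-\theta\tau_1^2\wt\eta R/8}\,(L(U^0)-L^*)+\frac{768}{\theta^2\tau_1^2}\Big(\frac{80H\wt\eta\sigma^2}{\theta NK}+\cB\Big).
\]
\end{theorem}

When $\nu=0$, the last term tends to zero with the step sizes. The condition $\delta<\tau_1$ cannot be relaxed by any constant factor.

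\begin{proposition}[Sharp threshold]\label{prop:threshold}
For every $\gamma>0$ there are $N$, $K$, $\tau_1\in[1,2]$ and $\delta\le(1+\gamma)\tau_1$ with the following property. For every $\eta_l\in(0,1/8]$, some noiseless one-dimensional instance satisfies Assumption~\ref{ass:B} with $H=4$, $\tau_2=3$ and $\nu=\zeta=0$, and has a point with $L-L^*=1$ that is fixed by \fedavg{} for every $\eta_g$.
\end{proposition}

\begin{corollary}\label{cor:more}
Let $L(U^0)-L^*\le\Delta$ and $0<\epsilon\le\Delta/2$. With suitable step sizes, \fedavg{} achieves $\E[L(U^R)-L^*]\le\epsilon$ in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:A} holds, $\eta_g=1$, and, with $\tau_2$ as in Lemma~\ref{lem:reduce},
\[
R=O\Big(\frac{\kappa\tau_2}{\tau_1}\log\frac\Delta\epsilon+\frac{\kappa\sigma}{\tau_1\sqrt{K\epsilon}}+\frac{\kappa\sigma^2}{\tau_1^2NK\epsilon}\Big).
\]
\item[(b)] The $L_c$ are nonnegative, \eqref{eq:B2} holds, and $\|\nabla L_c(W)-\nabla L_c(U)\|\le\beta\|W-U\|+\Lambda\|W-U\|^q$ for a fixed $q\in(0,1]$. Here $R$ is given by \eqref{eq:rate}, with a constant depending on $q$ and with $\kappa$ replaced by
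\[
1+\tau_1^{-2}\big(\beta+\Lambda^{1/q}(\tau_1^2\epsilon)^{-(1-q)/(2q)}\big).
\]
\end{enumerate}
\end{corollary}

For $N=K=1$, part (b) says that $T$ steps of plain SGD reach error $O(T^{-2q/(1+q)})$. The usual one-step argument gives $O(T^{-q})$; see \cite{lhlt20}, where the noise model is different.

\begin{remark}[Comparison with \cite{lstz22}]\label{rem:compare}
The proof in \cite{lstz22} restricts to $a,\alpha\le\tau_1^2/10$. It shows that one round multiplies the error by $1-\lambda_1$ and adds $\lambda_2$, where $\lambda_1=\Theta(\wt\eta\tau_1^2)$ and $\lambda_2=\Theta(\wt\eta\sigma^2)$. The accumulated error is stated there as $2\lambda_2$. The recursion actually sums to $\lambda_2/\lambda_1=\Theta(\sigma^2/\tau_1^2)$, which does not decrease with $\wt\eta$, $N$ or $K$. Theorem~\ref{thm:main} removes both the restriction and this floor.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}

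\subsection{Non-federated learning case (simplified)}

Apply semi-smoothness to one SGD step of size $\eta$. The guaranteed gain is about $\eta\tau_1^2L$, while the noise costs about $a\eta\sigma\sqrt L$. Both are linear in $\eta$, so for fixed $a$ a smaller step does not help.

We instead evaluate the loss only at the ends of a \emph{window} of steps whose sizes sum to $h\approx\theta/H$. The window moves the model from $X$ to $X-hv$, where $v$ is the average of its stochastic gradients. The noise has then been averaged before any norm is taken. At each point $Y$ of the segment from $X$ to $X-hv$, we use
\begin{equation}\label{eq:polar}
-2\langle\nabla L(Y),v\rangle=\|\nabla L(Y)-v\|^2-\|\nabla L(Y)\|^2-\|v\|^2.
\end{equation}
The first term on the right is at most about $\delta^2\phi(Y)^2$, and the second is at most $-\tau_1^2\phi(Y)^2$. Comparing the gradients at $Y$ rather than at $X$ charges the jump only once. This gives the sharp threshold.

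\subsection{Federated learning case, Theorem~\ref{thm:main}}

\begin{description}
\item[Bounding the noise.] A window of $m$ rounds averages $mNK$ martingale differences. This gives the linear speedup.
\item[Bounding the drift.] We measure all local models from the start of the window. Their mean distance $\xi$ satisfies an inequality with a small multiple of $\xi$ on the right.
\item[Choosing parameters.] We halve the target error in stages and tune the step sizes for each stage.
\end{description}

\subsection{Lower bound, Theorem~\ref{thm:lower}}

We need a function that reveals $n\approx\kappa$ coordinates one at a time, and whose gradient is $\frac12$-H\"older with a constant independent of $n$. A sum of $n$ identical links fails, because all links can change at once. We place the links at the leaves of a binary tree, and let each internal node take a convex combination of its children. Convex combinations do not increase the H\"older constant. The switch at height $i$ adds only $O(2^{-i/8})$, and these costs are summable.

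\section{Proof of our upper bound}\label{sec:upper}

Until the end of the proof of Theorem~\ref{thm:general}, we work under its hypotheses. Put $\rho=\theta/20$ and $h_0=\rho/H$. A window consists of $m\ge1$ consecutive rounds with $h:=m\wt\eta\le h_0$. We number them $0,\dots,m-1$, write $X$ for the starting point, and condition on the history before the window. Let $\avg$ denote the average over $0\le r<m$, $c\in[N]$ and $0\le k<K$. Define
\[
v=\avg g_c(W^r_{c,k}),\qquad \xi=\avg\|W^r_{c,k}-X\|.
\]
The window ends at $U^m=X-hv$.

\subsection{Separating mean and variance}

Let $e^r_{c,k}=g_c(W^r_{c,k})-\nabla L_c(W^r_{c,k})$, and define
\[
Z_1=\max_{0\le s\le m}\Big\|\frac1{mNK}\sum_{r<s}\sum_{c,k}e^r_{c,k}\Big\|,\qquad
Z_2=\eta_l\avg\Big\|\sum_{i<k}e^r_{c,i}\Big\|,\qquad
\Gamma=Z_1+HZ_2+HK\eta_l\zeta+\nu.
\]

\begin{lemma}\label{lem:noise}
We have $\E[\Gamma^2]\le4\big(\cB+4\sigma^2/(mNK)\big)$.
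\end{lemma}

\begin{proof}
Ordered by $(r,k,c)$, the $e^r_{c,k}$ are martingale differences with second moments at most $\sigma^2$. Doob's $L^2$ inequality gives $\E[Z_1^2]\le4\sigma^2/(mNK)$. Jensen's inequality and orthogonality give $\E[Z_2^2]\le\eta_l^2K\sigma^2$. Finally, $\Gamma^2$ is at most four times the sum of the squares of its four terms.
\end{proof}

\subsection{Bounded drift}

\begin{lemma}[bounded drift]\label{lem:drift}
On every sample path, $H\xi+\nu+Z_1\le2\rho\|v\|+8\rho\tau_1\phi(X)+2\Gamma$.
\end{lemma}

\begin{proof}
Let $V=\avg\|\nabla L_c(W^r_{c,k})-\nabla L_c(X)\|$. By \eqref{eq:B1} and $\delta\le\tau_1$,
\[
V\le H\xi+\tau_1\phi(X)+\nu.
\]
Split each stochastic gradient into $\nabla L_c(X)$, a gradient difference, and noise. This gives $\|\nabla L(X)\|\le\|v\|+V+Z_1$. For every $r\le m$, the same splitting gives
\[
\|U^r-X\|\le h\big(\|\nabla L(X)\|+V+Z_1\big)\le h\big(\|v\|+2V+2Z_1\big).
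\]
Summing the local updates and using \eqref{eq:B3} at $X$, we get
\[
\avg\|W^r_{c,k}-U^r\|\le K\eta_l\big(\tau_2\phi(X)+\zeta+V\big)+Z_2.
\]
We add these two bounds. Since $Hh\le\rho$ and $HK\eta_l\le\rho\tau_1/\tau_2\le\rho$,
\begin{align*}
H\xi&\le\rho\|v\|+3\rho V+2\rho Z_1+\rho\tau_1\phi(X)+HK\eta_l\zeta+HZ_2\\
&\le3\rho H\xi+\rho\|v\|+4\rho\tau_1\phi(X)+3\rho\nu+2\rho Z_1+HK\eta_l\zeta+HZ_2.
\end{align*}
As $3\rho\le1/2$, we may drop the first term on the right and double the others. Adding $\nu+Z_1$ and using $6\rho\le1$ proves the lemma.
\end{proof}

\subsection{One window progress}

\begin{lemma}[one window progress]\label{lem:window}
Let $\mu=\theta\tau_1^2/8$. On every sample path,
\[
\phi(U^m)^2\le e^{-\mu h}\phi(X)^2+6h\Gamma^2/\theta.
\]
\end{lemma}

\begin{proof}
Let $\|Y-X\|\le h\|v\|$, and put $E=3\rho\|v\|+8\rho\tau_1\phi(X)+2\Gamma$. Then
\[
\|\nabla L(Y)-v\|\le H(\xi+h\|v\|)+\delta\phi(Y)+\nu+Z_1\le(1-\theta)\tau_1\phi(Y)+E,
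\]
where the first step is \eqref{eq:B1} with base point $Y$, and the second is Lemma~\ref{lem:drift}. By convexity of the square,
\[
\|\nabla L(Y)-v\|^2\le(1-\theta)\tau_1^2\phi(Y)^2+E^2/\theta.
\]
Since $\rho=\theta/20$ and $\theta\le1$,
\[
E^2\le27\rho^2\|v\|^2+192\rho^2\tau_1^2\phi(X)^2+12\Gamma^2\le\theta\|v\|^2+\tfrac12\theta^2\tau_1^2\phi(X)^2+12\Gamma^2.
\]
Substituting these bounds and \eqref{eq:B2} into \eqref{eq:polar}, we obtain
\begin{equation}\label{eq:slope}
-\langle\nabla L(Y),v\rangle\le-4\mu\phi(Y)^2+2\mu\phi(X)^2+6\Gamma^2/\theta.
\end{equation}

Let $y(t)=\phi(X-tv)^2$, a Lipschitz function on $[0,h]$. We claim that, almost everywhere,
\[
y'(t)\le-4\mu y(t)+2\mu y(0)+6\Gamma^2/\theta.
\]
If $v=0$, this is \eqref{eq:slope}. Otherwise fix $0\le t_1<t_2<h$. Small translates of the segment from $X-t_1v$ to $X-t_2v$ lie in the ball where \eqref{eq:slope} holds. By Fubini's theorem, on almost every translate $\nabla L$ is the true gradient at almost every point. Integrate \eqref{eq:slope} along such translates and let the translation tend to zero. By continuity of $L$, the integrated inequality holds on $[t_1,t_2]$, which proves the claim.

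Gr\"onwall's inequality now gives $y(h)\le\frac12(1+e^{-4\mu h})y(0)+6h\Gamma^2/\theta$. Because $H\ge\tau_1^2$, we have $4\mu h\le1$. Hence $\frac12(1+e^{-4\mu h})\le1-\mu h\le e^{-\mu h}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Split the $R$ rounds into windows of $\lfloor h_0/\wt\eta\rfloor\ge1$ rounds, preceded by one shorter window if necessary. Every full window has $h\ge h_0/2$. By Lemmas~\ref{lem:noise} and~\ref{lem:window}, a window multiplies the expected error by at most $e^{-\mu h}$ and then adds at most
\[
\frac{24}{\theta}\Big(h_0\cB+\frac{4\wt\eta\sigma^2}{NK}\Big).
\]
The product of the factors is $e^{-\mu\wt\eta R}$. Each additive term is followed only by full windows, so their total weight is at most $\sum_{j\ge0}e^{-j\mu h_0/2}\le4/(\mu h_0)$. Substituting $\mu=\theta\tau_1^2/8$ and $h_0=\theta/(20H)$ gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

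\begin{proof}
Use the parameters of Lemma~\ref{lem:reduce}, so that $\theta=1/2$ and $H/\tau_1^2=27\kappa\ge1$. If
\begin{equation}\label{eq:local}
K\eta_l\le\min\Big\{\frac{\tau_1}{40H\tau_2},\sqrt{\frac{\wt\eta}{HN}}\Big\},
\end{equation}
then $\cB\le H\wt\eta\sigma^2/(NK)$. The additive term in Theorem~\ref{thm:general} is then at most $C_1H\wt\eta\sigma^2/(\tau_1^2NK)$ for an absolute constant $C_1$.

For $s=1,\dots,\lceil\log_2(\Delta/\epsilon)\rceil$, let $\epsilon_s=2^{-s}\Delta$. Stage $s$ runs for $R_s$ rounds with effective step size $\wt\eta_s$, where
\[
\wt\eta_s=\min\Big\{\frac1{40H},\frac{\tau_1^2NK\epsilon_s}{2C_1H\sigma^2}\Big\},\qquad R_s=\Big\lceil\frac{16\ln4}{\tau_1^2\wt\eta_s}\Big\rceil.
\]
It uses any $\eta_l$ satisfying \eqref{eq:local}, and $\eta_g=\wt\eta_s/(K\eta_l)$. Apply Theorem~\ref{thm:general} conditionally on the start of the stage. By induction, the expected loss after stage $s$ is at most $\epsilon_{s-1}/4+\epsilon_s/2=\epsilon_s$. Finally, $R_s=O(\kappa+\kappa\sigma^2/(\tau_1^2NK\epsilon_s))$ and $\sum_s1/\epsilon_s\le4/\epsilon$.
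\end{proof}

\subsection{Proof of Corollary~\ref{cor:more}}

\begin{proof}
(a) Now $\wt\eta=K\eta_l$, so $\cB=H^2\wt\eta^2\sigma^2/K$. Run the same stages with
\[
\wt\eta_s=\min\Big\{\frac{\tau_1}{40H\tau_2},\frac{\tau_1\sqrt{K\epsilon_s}}{CH\sigma},\frac{\tau_1^2NK\epsilon_s}{CH\sigma^2}\Big\}.
\]
For large $C$ the additive term is at most $\epsilon_s/2$. Summing the $R_s$ gives the claim.

(b) For $\nu>0$ and $r\ge0$ we have $\Lambda r^q\le\nu+\Lambda^{1/q}\nu^{1-1/q}r$. So \eqref{eq:B1} holds for each client with $\delta=0$ and $H=\tau_1^2+\beta+\Lambda^{1/q}\nu^{1-1/q}$. Moving a distance $r$ against the gradient shows that $0\le L_c-(\|\nabla L_c\|-\nu)r+Hr^2/2$ for all $r\ge0$. Thus $\|\nabla L_c\|\le\nu+\sqrt{2HL_c}$, and \eqref{eq:B3} holds with $\tau_2=\sqrt{2H}$ and $\zeta=\nu+\sqrt{2HL^*}$. Take $\nu=\tau_1\sqrt\epsilon/C$, and take $\eta_l$ small enough that \eqref{eq:steps} holds and $768\cB/\tau_1^2\le\epsilon/8$. Since $\epsilon/8\le\epsilon_s/4$, the stages of the previous proof apply after enlarging $C_1$.
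\end{proof}

\section{Proof of our lower bound}\label{sec:lower}

In this section $n=2^k$ with $k\ge7$, and $\omega(r)=\min\{r,\sqrt r\}$. There are two client types $s\in\{+1,-1\}$. Type $+1$ \emph{owns} the odd positive integers and type $-1$ owns the even ones. We split the clients as evenly as possible, so each type has a fraction at least $1/3$. A bar denotes the average over clients.

\subsection{A chain with a H\"older gradient}

Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is nondecreasing, $S'$ is bounded and Lipschitz, and $S'(0)=0$. For $i\ge1$ put
\[
\ell_i=2^{3i/4},\qquad A_i(t)=S(t/\ell_i-1),\qquad P_i(t)=\ell_i\big(1-S(t/(3\ell_i))\big),\qquad D_i=2D_{i-1}+2\ell_i,
\]
with $D_0=1$. Then $2^i\le D_i\le C2^i$ and $\ell_{k+1}\le n/2$. Also
\begin{equation}\label{eq:push}
-P_i'(t)\ge4/9\qquad\text{for }\ell_i\le t\le2\ell_i.
\end{equation}

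Fix a type $s$ and let $x=(x_0,\dots,x_n)$. Halving $[n]$ repeatedly gives a binary tree of intervals, in which an interval of length $2^i$ has height $i$. At the leaves, define
\[
f_{\{j\}}(x)=1-\mathbf 1[s\text{ owns }j]\;S(x_{j-1})\,S\big((x_j+2)/5\big).
\]
Let $I$ have height $i\ge1$, left half $I'$ and right half $I''$. Call $j=\max I'$ its \emph{split index}, and let $j'=\max I$. Define
\[
f_I=(1-A_i(x_j))(D_{i-1}+f_{I'})+A_i(x_j)f_{I''}+P_i(x_j)+P_i(x_{j'}).
\]
Finally, put
\[
F^s=(1-A_{k+1}(x_n))(D_k+f_{[n]})+P_{k+1}(x_n).
\]
We regard $F^s$ as a top node of height $k+1$ with split index $n$. It follows the same recursion, with $f_{I''}=0$ and the last term omitted. We write $\nabla^\circ$ for a gradient with its $x_0$ entry deleted.

\begin{lemma}\label{lem:tree}
The functions $F^s$ have the following properties.
\begin{enumerate}
\item[(a)] $F^s$ is nonincreasing in each coordinate, $0\le F^s\le Cn$, $\|\nabla F^s\|\le Cn^{1/4}$, and
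\[
\|\nabla F^s(x)-\nabla F^s(x')\|\le C\omega(\|x-x'\|).
\]
\item[(b)] If $x_n\le1$, then $F^s(x)\ge n$.
\item[(c)] If $x_j=0$, then $|\partial_jF^s(x)|\le1$, and $\partial_jF^s(x)=0$ unless $j\ge1$, $s$ owns $j$, and $x_{j-1}\ne0$.
\item[(d)] If $x_0\ge1$ and all $x_j\ge-1$, then at least one of the following holds at $x$:
\begin{enumerate}
\item[(i)] $\|\nabla^\circ F^s\|\ge1/6$ for both types;
\item[(ii)] $F^s\ge n$ for both types, and $\|\nabla^\circ F^s\|\ge1/6$ for one type;
\item[(iii)] $F^s\le n/2$ for both types.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, $0\le f_I\le D_i$ at height $i$. Let $u=D_{i-1}+f_{I'}-f_{I''}$, which lies in $[0,2D_{i-1}]$. With $\mathbf e_j$ the coordinate vectors,
\begin{equation}\label{eq:treegrad}
\nabla f_I=(1-A_i(x_j))\nabla f_{I'}+A_i(x_j)\nabla f_{I''}-A_i'(x_j)\,u\,\mathbf e_j+P_i'(x_j)\mathbf e_j+P_i'(x_{j'})\mathbf e_{j'}.
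\end{equation}
By induction, every term is coordinatewise nonpositive. The last three terms have total norm at most $C2^i/\ell_i=C2^{i/4}$, and the first two form a convex combination. Summing a geometric series gives $\|\nabla f_I\|\le C2^{i/4}$.

Let $M_i$ be the least constant such that gradients at height $i$ change by at most $M_i\omega(r)$ over distance $r$. The leaves have bounded Lipschitz gradients, so $M_0\le C$. Take two points at distance $r$, and put
\[
\vartheta=\min\{1,r/\ell_i\}\le\ell_i^{-1/2}\omega(r).
\]
Between these points, $A_i$ and $P_i'$ change by at most $C\vartheta$, and $A_i'$ changes by at most $C\vartheta/\ell_i$. The function $u$ changes by at most $C\min\{2^i,2^{i/4}r\}=C2^i\vartheta$. By \eqref{eq:treegrad}, $\nabla f_I$ therefore changes by at most
\[
M_{i-1}\omega(r)+C2^{i/4}\vartheta\le\big(M_{i-1}+C2^{-i/8}\big)\omega(r).
\]
Here $C$ does not depend on $i$, so $M_{k+1}$ is bounded by an absolute constant.

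(b) In this case $A_{k+1}(x_n)=0$, so $F^s\ge D_k\ge n$.

(c) We have $A_i'(0)=P_i'(0)=S'(0)=0$. By \eqref{eq:treegrad}, only the leaf $\{j\}$ can contribute to $\partial_jF^s$, and its weight is at most one. The claim follows from the formula for that leaf.

(d) Walk down from the top node. At a node of height $i$ with split index $j$, go left if $x_j<\ell_i$, go right if $x_j>2\ell_i$, and stop otherwise. The walk is the same for both types. Every visited interval has weight one in \eqref{eq:treegrad}, so $-\nabla F^s\ge-\nabla f_I$ coordinatewise for each visited $I$.

If the walk stops at an internal node, then \eqref{eq:push} gives (i). If it goes right at the top, then $F^s\le\ell_{k+1}\le n/2$, which is (iii).

Otherwise it goes left at the top, so $F^s\ge n$, and it ends at a leaf $\{j\}$. Its last left turn, say at height $i$, has split index $j$. Thus $x_j<\ell_i$, and all intervals visited afterwards have right endpoint $j$. If $x_j\ge\ell_1$, then $\ell_t\le x_j<\ell_{t+1}\le2\ell_t$ for some $1\le t<i$. The last term of the visited node of height $t$ then gives (i), by \eqref{eq:push}.

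It remains to treat $-1\le x_j<\ell_1<2$. We have $x_{j-1}\ge1$: this is assumed if $j=1$, and otherwise the last right turn has split index $j-1$. For the owner of $j$, the leaf then has slope $-\partial_jf_{\{j\}}=\frac15S'((x_j+2)/5)\ge24/125>1/6$. This is (ii).
\end{proof}

\subsection{Removing the critical points}

Let $x_-=((-x_j)_+)_{j=1}^n$, and define
\[
Q(t)=\int_0^t\big(\min\{u,1,n+1-u\}\big)_+\,du\quad(t\ge0),\qquad
\chi(t)=\int_0^t\big(1-S(u/n-1)\big)\,du\quad(t\in\R).
\]
Then $Q'=1$ on $[1,n]$ and $0\le Q(t)\le\min\{t,n+1\}$. The function $\chi$ is nondecreasing, is at most $2n$, and equals $t$ for $t\le n$. Both $\chi$ and $x\mapsto Q(\|x_-\|)$ have gradients that are bounded and Lipschitz with absolute constants. For the second function, this holds because $|Q''(t)|\le1$ and $0\le Q'(t)\le\min\{t,1\}$.

With one more variable $w\in\R$, define
\[
\Phi^s=F^s(x)+Q(\|x_-\|)+\chi(sw)-\frac n2,\qquad \Psi^s=(\Phi^s)_+,\qquad
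G^s(x,w)=(\Psi^s)^2+\|x_-\|^2+(sw)_+^2.
\]
Note that $0\le\Psi^s\le Cn$ and that $G^s$ is nonincreasing in each $x_j$.

\begin{lemma}\label{lem:block}
The functions $G^s$ have the following properties.
\begin{enumerate}
\item[(a)] For points $u,u'$ at distance $r$,
\[
\|\nabla G^s(u)-\nabla G^s(u')\|^2\le C\min\big\{n^2r^2,\ nr\max\{G^s(u),G^s(u')\}^{1/2}\big\}.
\]
\item[(b)] $G^s\le C\|\nabla^\circ G^s\|^2$ and $\|\nabla G^s\|^2\le C\sqrt n\,G^s$.
\item[(c)] $\bar G\le C\|\nabla^\circ\bar G\|^2+Cn^2$ everywhere, and $\bar G\le C\|\nabla^\circ\bar G\|^2$ if $x_0\ge1$.
\item[(d)] If $x_n\le1$, then $\bar G\ge n^2/12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradient of $(\Psi^s)^2$ is $2\Psi^s\nabla\Phi^s$, and $\nabla\Phi^s$ obeys the two gradient bounds of Lemma~\ref{lem:tree}(a). Let $\psi=\max\{\Psi^s(u),\Psi^s(u')\}\le Cn$. Then $2\Psi^s\nabla\Phi^s$ changes by at most
\[
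C\psi\,\omega(r)+Cn^{1/4}\min\{n^{1/4}r,\psi\}.
\]
This is at most $Cnr$. Its square is at most $C\psi^2r+Cn^{3/4}r\psi\le Cnr\psi$. The gradient of the other two terms of $G^s$ changes by at most $C\min\{r,\max\{G^s(u),G^s(u')\}^{1/2}\}$, which also satisfies both bounds.

(b) The upper bound follows from $\|\nabla\Phi^s\|\le Cn^{1/4}$. For the lower bound, put
\[
a^s=s\,\partial_wG^s=2\Psi^s\chi'(sw)+2(sw)_+.
\]
If $sw\le n$, then $\chi'(sw)=1$. If $sw>n$, then $\Psi^s\le Csw$. In both cases $\Psi^s+(sw)_+\le Ca^s$, so
\begin{equation}\label{eq:Gbound}
G^s\le C(a^s)^2+\|x_-\|^2.
\end{equation}
All terms of $G^s$ are nonincreasing in $x$, so $\|\nabla^\circ G^s\|\ge2\|x_-\|$. Also $\|\nabla^\circ G^s\|\ge a^s$. This proves (b).

(c) Let $g=\|\nabla^\circ\bar G\|$. There is no cancellation in the $x$-derivatives, and each type has weight at least $1/3$. Hence, for both types,
\begin{equation}\label{eq:nocancel}
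\|x_-\|\le2g,\qquad \Psi^s\|\nabla^\circ F^s\|\le2g,\qquad \Psi^sQ'(\|x_-\|)\le2g.
\end{equation}
Now fix $s$ with $sw\le0$. Then $a^s=2\Psi^s$, and $|\partial_w\bar G|\le g$ gives $a^{-s}\le3g+2a^s$. By \eqref{eq:Gbound},
\[
\bar G\le Cg^2+C(\Psi^s)^2.
\]
This proves the first claim. For the second, we show that $\Psi^s\le Cg$ when $x_0\ge1$, using \eqref{eq:nocancel} in each case.

If $\|x_-\|\ge n$, then $\Psi^s\le Cn\le Cg$. If $1\le\|x_-\|\le n$, then $Q'=1$ and $\Psi^s\le2g$. Otherwise Lemma~\ref{lem:tree}(d) applies. If $\|\nabla^\circ F^s\|\ge1/6$, then $\Psi^s\le12g$. In case (iii), $\Psi^s\le Q(\|x_-\|)\le2g$. What remains is case (ii) with $\|\nabla^\circ F^{-s}\|\ge1/6$. There $\chi(-sw)\ge0$, so $n/2\le\Psi^{-s}\le12g$, and again $\Psi^s\le Cn\le Cg$.

(d) By Lemma~\ref{lem:tree}(b), a type with $sw\ge0$ has $\Psi^s\ge n/2$.
\end{proof}

\subsection{Joining the scales}

Fix $J\ge1$. The variables are $z_1,\dots,z_{nJ}$ and $y_0,\dots,y_{J-1}$, and $z_0=1$ is a constant. Define
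\[
u^{(m)}=2^m(z_{mn},z_{mn+1},\dots,z_{mn+n},y_m),\qquad \cL^s(z,y)=\sum_{m=0}^{J-1}4^{-m}G^s(u^{(m)}).
\]

\begin{lemma}\label{lem:global}
The following hold, with constants independent of $n$ and $J$.
\begin{enumerate}
\item[(a)] $\cL^s$ is both $(0,Cn)$-semi-Lipschitz and $(C\sqrt n,0)$-semi-Lipschitz.
\item[(b)] $\cL^s\le C\|\nabla\cL^s\|^2$, $\|\nabla\cL^s\|^2\le C\sqrt n\,\cL^s$, and $\bar\cL\le C\|\nabla\bar\cL\|^2$.
\item[(c)] $\bar\cL(0)\le Cn^2$, and $\bar\cL\ge4^{-J}n^2/3$ whenever $z_{nJ}=0$.
\item[(d)] If $z_t=0$, then $|\partial\cL^s/\partial z_t|\le Cn$. This derivative is zero unless $s$ owns $t$ and $z_{t-1}\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take two points at distance $r$. Let $r_m$ be their distance in the $(z,y)$ variables of block $m$, and let $G_m$ be the larger of the two values of $G^s(u^{(m)})$. Each variable lies in at most two blocks, so $\sum_mr_m^2\le2r^2$. By Lemma~\ref{lem:block}(a), the squared change of $\nabla\cL^s$ is at most $Cn^2\sum_mr_m^2$. It is also at most
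\[
Cn\sum_mr_m(4^{-m}G_m)^{1/2}\le Cnr\Big(\sum_m4^{-m}G_m\Big)^{1/2}.
\]
The last sum is at most twice the larger of the two values of $\cL^s$.

(b) The upper bound on the gradient follows from Lemma~\ref{lem:block}(b) and the same overlap count. When two blocks share a variable, their contributions to its derivative have the same sign. Hence
\[
\|\nabla\cL^s\|^2\ge\sum_m4^{-m}\|\nabla^\circ G^s(u^{(m)})\|^2,
\]
and likewise for $\bar\cL$ and $\bar G$. This gives the claim for $\cL^s$. By Lemma~\ref{lem:block}(c), it also gives the claim for $\bar\cL$ if every block has $x_0\ge1$.

Otherwise let $m^*\ge1$ be the first block with $x_0<1$. Then
\[
\bar\cL\le C\|\nabla\bar\cL\|^2+Cn^2\sum_{m\ge m^*}4^{-m}.
\]
Block $m^*-1$ has $x_0\ge1$ and $x_n<1/2$. Parts (c) and (d) of Lemma~\ref{lem:block}, applied to that block, give $4^{-m^*}n^2\le C\|\nabla\bar\cL\|^2$. This absorbs the last term.

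(c) We have $G^s(u^{(m)})\le Cn^2$ at the origin. For the second claim, apply Lemma~\ref{lem:block}(d) to the last block.

(d) The terms involving $x_-$ have zero derivative in any coordinate that equals zero. The claim now follows from Lemma~\ref{lem:tree}(c), because $\Psi^s\le Cn$ and $n$ is even.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Give each client of type $s$ the loss $L_c(U)=\lambda\varrho^2\cL^s(U/\varrho)$, where $U=(z,y)$ and $\varrho>0$ is chosen below. Take $\lambda=C\tau_1^2$ with $C$ from Lemma~\ref{lem:global}(b). Then $L$ and all $L_c$ satisfy the no-critical-point inequality with constant $\tau_1$.

For every $\varrho$, each $L_c$ is $(0,\beta')$-semi-Lipschitz with $\beta'\le Cn\tau_1^2$. It is also $(\alpha',0)$-semi-Lipschitz with $\alpha'^2\le Cn\tau_1^3$. At least one of $\beta/\tau_1^2$ and $\alpha^2/\tau_1^3$ is at least $\kappa/2$. So Assumption~\ref{ass:A} holds if $n$ is the largest power of two below $\kappa/C$, for a large enough $C$. We have $n\ge128$ once $C_0$ is large. The extra properties in the theorem follow from the bound on $\beta'$ and from Lemma~\ref{lem:global}(b).

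Define the \emph{progress} to be the largest $t$ such that coordinate $z_t$ has been nonzero in some answer, or $0$ if there is none.

\paragraph{The first term.} Use exact gradients and choose $\varrho$ so that $L(0)=\Delta$. By Lemma~\ref{lem:global}(c), $L\ge4^{-J}\Delta/C$ whenever $z_{nJ}=0$. Take the largest $J$ for which this bound exceeds $\epsilon$. Then $J=\Omega(\log(\Delta/\epsilon))$.

Suppose a round starts with progress $t$, and apply Lemma~\ref{lem:global}(d). A client that does not own $t+1$ uncovers nothing beyond $t$. A client that owns $t+1$ does not own $t+2$, so it uncovers nothing beyond $t+1$. Thus the progress grows by at most one per round, and $R\ge nJ=\Omega(\kappa\log(\Delta/\epsilon))$.

\paragraph{The second term.} Take $J=1$ and choose $\varrho$ so that $\lambda\varrho^2n^2=36\epsilon$. Then $L(0)\le C\epsilon\le\Delta$, and $L\ge3\epsilon$ whenever $z_n=0$.

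At a query point, let $t$ be the largest index in $[n]$ with $z_t\ne0$, or $0$ if there is none. The oracle tosses a fresh coin with success probability $p$. It returns the gradient, except that, if $t<n$, coordinate $z_{t+1}$ is multiplied by $1/p$ on success and by $0$ on failure. This is unbiased. By Lemma~\ref{lem:global}(d), the true value of that coordinate is at most $C\lambda\varrho n\le C\tau_1\sqrt\epsilon$ in magnitude. So the variance is at most $\sigma^2$ for $p=\min\{1,C\tau_1^2\epsilon/\sigma^2\}$.

If $p=1$, the second term of the theorem is $O(\kappa)$ and is covered by the first. Otherwise, note that the progress grows only on a success, and then by at most one. If $pNKR\le n/2$, Markov's inequality shows that the output has $z_n=0$ with probability at least $1/2$. Its expected loss then exceeds $\epsilon$. Hence
\[
R>\frac{n}{2pNK}=\Omega\Big(\frac{\kappa\sigma^2}{\tau_1^2NK\epsilon}\Big).
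\]
The larger of the two lower bounds is at least half their sum.
\end{proof}

\section{Supplementary Proofs for Section~\ref{sec:framework}}\label{sec:supp}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{proof}
The field $\nabla L_c$ is continuous, so $L_c$ is $C^1$. Fix $U$ with $g:=\|\nabla L_c(U)\|>0$. Then $\ell:=L_c(U)>0$. Put
\[
f(t)=L_c\big(U-t\nabla L_c(U)/g\big),\qquad t_0=\min\Big\{\frac{g}{\sqrt8\,\beta},\frac{g^2}{8\alpha^2\sqrt\ell}\Big\},
\]
where division by zero gives $\infty$. If $0\le t\le t_0$ and $f(t)\le\ell$, the semi-Lipschitz inequality shows that the gradient has changed by at most $g/2$, so $f'(t)\le-g/2$. By continuity, $f(t)\le\ell-gt/2$ throughout $[0,t_0]$. Since $f\ge0$, we get $gt_0\le2\ell$. Hence $g^2\le2\sqrt8\,\beta\ell$ or $g^3\le16\alpha^2\ell^{3/2}$. In both cases $g\le3M\sqrt\ell$.

It follows that $\sqrt{L_c}$ is $(3M/2)$-Lipschitz. Let $r=\|W-U\|$. Using $\beta^2\le M^4$ and $\alpha^2\le M^3$, we obtain
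\[
\|\nabla L_c(W)-\nabla L_c(U)\|^2\le\tfrac52M^4r^2+\alpha^2r\sqrt{L_c(U)}.
\]
Take square roots and use $\alpha\sqrt r\,L_c(U)^{1/4}\le\alpha^2r/(4a)+a\sqrt{L_c(U)}$. This gives \eqref{eq:affine}.

A $C^1$ function that is bounded below has gradients of arbitrarily small norm, by Ekeland's variational principle. So the no-critical-point inequality forces $L^*=0$, and \eqref{eq:B2} holds. By Jensen's inequality, $\frac1N\sum_c\sqrt{L_c}\le\sqrt L$. This gives \eqref{eq:B3} with $\tau_2=3M$, and also $\tau_1\le3M$.

Either $M^2=\beta$, or $M^2=\alpha^2/M\le3\alpha^2/\tau_1$. In both cases $M^2\le3\kappa\tau_1^2$. Hence $H=27\kappa\tau_1^2\ge9M^2\ge\tau_1^2$, and $H\ge2M^2+\alpha^2/(2\tau_1)$. Averaging \eqref{eq:affine} with $a=\tau_1/2$ gives \eqref{eq:B1}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:threshold}}

\begin{proof}
We make every client walk around a closed loop. Fix a small $t\in(0,1/10)$, and take $N\ge1/t$ and $K\ge1+4/t$. For $s_c\in(1,1+t)$, put
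\[
p_{c,0}=1,\qquad p_{c,k}=1-2\eta_ls_c\frac{K-k}{K-1}\quad(1\le k\le K).
\]
Then $p_{c,K}=1$. The points $p_{c,k}$ with $1\le k<K$ lie in $(1/2,1)$, and a generic choice of the $s_c$ makes them all distinct. For $0\le k<K$, let $d_{c,k}=(p_{c,k}-p_{c,k+1})/(2\eta_lp_{c,k})$. Then $d_{c,0}=s_c$, and $-t<d_{c,k}<0$ for $k\ge1$.

Choose disjoint intervals in $(1/2,2)$ around the distinct points $p_{c,k}$, including one around $1$. Choose a $C^1$ function $u_c$, supported in the intervals around the points of client $c$, such that
\[
u_c(p_{c,k})=0,\qquad 1+u_c'(p_{c,k})=d_{c,k},\qquad |u_c|\le t/2,\qquad -1-t\le u_c'\le t,
\]
and $|u_c'|\le t$ on the interval around $1$. Such a function exists: attain each prescribed slope on a very short interval, and compensate with a gentle slope on either side.

Let $L_c(W)=(W+u_c(W))_+^2$, so that $L^*=0$ and $L(1)=1$. A local step maps $p_{c,k}$ to $p_{c,k+1}$. Every client therefore returns to $1$ after $K$ steps, and $1$ is fixed by \fedavg{}.

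It remains to check Assumption~\ref{ass:B}. All losses vanish for $W\le0$. For $W>0$ we have $|u_c(W)|\le tW$. At each such $W$, all clients but at most one have $1+u_c'\ge1-t$, and the remaining one has $1+u_c'\ge-t$. Since $1/N\le t$, this gives \eqref{eq:B2} with $\tau_1=2-Ct$. Since $1+u_c'\in[-t,1+t]$, we also have $|L_c'|\le3\sqrt{L_c}$ and
\[
|L_c'(W)-L_c'(U)|\le2(1+t)^2|W-U|+(2+4t)\sqrt{L_c(U)}.
\]
So \eqref{eq:B1} and \eqref{eq:B3} hold with $H=4$, $\delta=2+4t$ and $\tau_2=3$. Finally, $\delta/\tau_1\to1$ as $t\to0$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

For semi-Lipschitz losses with no critical point, the quantity $\kappa=\beta/\tau_1^2+\alpha^2/\tau_1^3$ plays the role of the condition number. \fedavg{} with two step sizes attains the resulting round complexity up to a constant factor. Our upper bound allows arbitrarily small local steps, for which \fedavg{} approaches minibatch SGD. So local steps in the range \eqref{eq:local} cost only a constant factor, but no zero-respecting use of them gives a better worst-case rate.

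The results have three limits. The lower bound concerns zero-respecting algorithms and clients with different losses; we have not extended it to arbitrary randomized algorithms. We do not know whether the extra terms for $\eta_g=1$ in Corollary~\ref{cor:more}(a) are necessary. Finally, our assumptions are global, whereas the estimates for wide ReLU networks in \cite{als19,dkm22} hold near initialization. An application to such networks would also have to show that the iterates stay in that region.

\end{document}
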